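# Finite-Particle Guarantees for Manifold Sampling via Entropy Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints often define a disconnected feasible set, on which a local Markov chain cannot find the mass of each component. The MASEM sampler of Braun, Burghoff and Toussaint resamples $N$ particles with weights given by the $\tau$-th power of their $k$-nearest-neighbor radii. Its convergence theorem concerns a mean-field recursion, and assumes perfect mixing within components, $k\to\infty$, and $\tau$ below the intrinsic dimension $p$. We prove the same geometric rate for the actual particle system, for any $k\ge1$ and all $\tau\in(0,2p)$, with perfect mixing replaced by smoothness of the local kernel. The KL divergence falls to a floor of order $(k/N)^{2/p}+1/N$, and for $\tau<p$ it stays there for $e^{\Theta(N)}$ iterations. We show that the rate, temperature range, floor and horizon are sharp. When $k\to\infty$, $k/N\to0$ and $\tau<p$, we obtain the geometric rate for every invariant kernel, with no mixing or smoothness assumption.

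## 1 Introduction

Robotics and Bayesian computation often require uniform samples from a set defined by equalities and inequalities. If this set is disconnected, local samplers keep whatever component masses they were initialized with. Manifold Sampling via Entropy Maximization (MASEM) [1] corrects these masses by replicating particles whose neighbors are far away.

Theorem 1 of Braun et al. [1] shows that a deterministic recursion for the component weights satisfies

$$D_{\rm KL}\le \tfrac{R^2}{4}(1-\tau/p)^{2t},\qquad 0<\tau<p, \tag{1}$$

where $R$ is the oscillation of the initial log-density. The recursion models infinitely many particles and neighbors, with every particle redrawn uniformly in its component at each iteration. Convergence at finite $N$ is left open in [1].

We analyze the particle system itself. Our contributions are the following.

- **Finite $N$, any $k$, twice the temperature range (Theorem 1).** Suppose the local kernel is invariant and has a Lipschitz density, both up to a defect $\delta$ that allows for rejected moves. For $0<\tau<2p$ and small $k/N$ and $\delta$,
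$$\mathbb E D_{\rm KL}\le \tfrac{R^2}{4}(1-\tau/p)^{2t}+A\big((k/N)^{2/p}+1/N+\delta\big). \tag{2}$$
The constant $A$ does not depend on $t$. The bound holds up to $t=e^{aN}$ if $\tau<p$, and up to $t=e^{aN^{1/5}}$ otherwise. Perfect mixing is a special case with $\delta=0$.
- **Arbitrary invariant kernels (Theorem 2).** In the asymptotic regime of [1], the mixing assumption can be deleted once the initial density is bounded below. Bound (1) then holds with $R^2/8$ in place of $R^2/4$.
- **Matching lower bounds (Theorem 3).** The floor and the rate are attained, convergence fails for $\tau\ge2p$, and the horizon cannot be longer than exponential in $N$.

## 2 Related Work

**Inverse-Density Reweighting.** The closest result is (1). Zabolotnii [2] studies a different density estimator inside MASEM, without a new convergence theorem. Reweighting by a negative power of the density also underlies Skew-Fit [3], whose analysis takes $N\to\infty$. The update is an entropic mirror descent step, and its idealized iterates are known to contract [4, 5]. Cherradi et al. [6] combine it with Markov kernels and prove contraction of the exact iterates for suitably chosen mixture weights. Birth–death dynamics are a continuous-time analogue [7]. These results do not cover random nearest-neighbor weights.

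**Multimodal Sequential Monte Carlo.** Finite-sample bounds under local mixing are known when the weights are given functions of a single particle [8, 9]. In MASEM each weight depends on the whole sample, and for fixed $k$ it does not concentrate.

**Nearest-Neighbor Functionals.** For independent samples, sums of powers of nearest-neighbor radii converge at fixed $k$, up to a universal factor [10, 11]. Finite-sample bias and variance [12] and boundary bias [13] have also been studied. From this literature we take the order-statistic representation and the combination of Stone's cone argument with the Efron–Stein inequality [14]. We need estimates that are uniform in $k$, tolerate atoms, and can be iterated. The iteration uses the classical fact that positive homogeneous maps of degree less than one contract Hilbert's projective metric [15].

## 3 Preliminaries & Notation

The geometric setting is that of [1]. The set $\Sigma=\{x\in\mathbb R^d:h(x)=0,\ g(x)\le0\}$ is nonempty and bounded, and $h,g$ have Lipschitz derivatives. At each point of $\Sigma$ the gradients of the active constraints are linearly independent (LICQ). With $m$ equalities, the dimension is $p=d-m\ge1$.

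Let $u$ be the uniform probability measure on $\Sigma$. The components $\Sigma_1,\dots,\Sigma_C$ have masses $\alpha_c^*=u(\Sigma_c)$. Let $\omega$ be the volume of the unit ball of $\mathbb R^p$ divided by the volume of $\Sigma$. We write $B(x,r)$ and $B^\circ(x,r)$ for closed and open Euclidean balls, and $\mu(\phi)=\int\phi\,d\mu$. The letters $A$ and $a$ denote large and small positive constants that may change between occurrences. Put

$$\beta=\frac\tau p,\qquad s=\Big(\frac kN\Big)^{1/p},\qquad \Psi f=\frac{f^{1-\beta}}{u(f^{1-\beta})},\qquad \Omega(f)=\log\frac{\sup f}{\inf f}.$$

We use three elementary lemmas. All full proofs are in Appendix A.

**Lemma 1 (Balls).** *There are $A,r_0>0$ such that the following hold for $x\in\Sigma$ and for open or closed balls.*

1. *$r^p/A\le u(B(x,r))\le Ar^p$ for $r\le\operatorname{diam}\Sigma$. The upper bound holds for all $r$.*
2. *$|u(B(x,r))-\omega r^p|\le Ar^pe(x,r)$, where $e(x,r)\ge r$ is nondecreasing in $r$ and $\int e(x,r)\,u(dx)\le Ar$.*
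3. *$u\{y:r<|y-x|<r'\}\ge(r'^p-r^p)/A$ for $0\le r<r'\le r_0$.*

For a list of points $x_i\in\Sigma$, with repetitions allowed, let $\varepsilon_{i,k}$ be the $k$-th smallest of the distances $|x_j-x_i|$, $j\ne i$.

**Lemma 2 (Stone's bound).** *Every $z\in\mathbb R^d$ lies in at most $Ak$ of the balls $B^\circ(x_i,\varepsilon_{i,k})$. Moreover, $\sum_i\varepsilon_{i,k}^p\le Ak$.*

**Lemma 3 (Oscillation and KL).** *Let $f,\bar f$ be probability densities with respect to a probability measure $\mu$. Then $D_{\rm KL}(\bar f\mu\Vert\mu)\le\Omega(\bar f)^2/8$. If $0<\ell\le\bar f\le L$ and $f\le L$, then*
$$D_{\rm KL}(f\mu\Vert\mu)^{1/2}\le\Omega(\bar f)/\sqrt8+A(\ell,L)\,\Vert f-\bar f\Vert_{L^2(\mu)}.$$

## 4 The MASEM Particle System

Let $K$ be a Markov kernel on $\Sigma$ representing one block of rejuvenation steps. Let $\pi$ be the law of a projected starting point, and put $\nu_0=\pi K$. With multinomial resampling, MASEM repeats two steps for $t=0,1,\dots$

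1. Draw $X_t^1,\dots,X_t^N$ independently from $\nu_t$, conditionally on the past.
2. Compute their radii and set
$$\hat\mu_t=\frac{\sum_i\varepsilon_{i,k}^\tau\,\delta_{X_t^i}}{\sum_i\varepsilon_{i,k}^\tau},\qquad \nu_{t+1}=\hat\mu_tK. \tag{3}$$

If all radii vanish, we use equal weights. Let $\mu_t^N$ be the unweighted empirical measure, and put

$$\alpha_{t,c}=\mu_t^N(\Sigma_c),\qquad D_t=D_{\rm KL}(\alpha_t\Vert\alpha^*).$$

Thus $D_t$ is the divergence in (1), evaluated at the actual particle counts.

## 5 Theoretical Analysis

### 5.1 Preliminaries

For finite $N$ we replace perfect mixing by a smoothness condition.

**Assumption 1 (Regular rejuvenation with defect $\delta$).** There is a measurable $\kappa:\Sigma^2\to[0,L]$, $L$-Lipschitz in its second argument, such that for all $x,y$,

$$K(x,\cdot)\ge\kappa(x,\cdot)\,u,\qquad u(\kappa(x,\cdot))\ge1-\delta,\qquad |u(\kappa(\cdot,y))-1|\le\delta.$$

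Every $u$-invariant kernel with a Lipschitz density satisfies this with $\delta=0$, however short its steps are. Perfect mixing is the case $\kappa(x,y)=\sum_c\mathbf 1\{x,y\in\Sigma_c\}/\alpha_c^*$, which is Lipschitz because the components are separated.

The assumption also covers Metropolis kernels $P(x,dy)=r(x)\delta_x(dy)+\kappa_1(x,y)u(dy)$ with $\kappa_1$ symmetric and Lipschitz and $r\le\bar r<1$. For $K=P^M$, splitting at the last accepted move gives

$$\kappa(x,y)=\sum_{j=1}^M r(y)^{M-j}\int P^{j-1}(x,dz)\,\kappa_1(z,y).$$

Its two marginal integrals are $1-r(x)^M$ and $1-r(y)^M$, so we may take $\delta=\bar r^M$. Since $r$ is Lipschitz, summing the series bounds $L$ independently of $M$.

### 5.2 Convergence Guarantees

Define

$$\mathcal E=\big(s^2+1/N+\delta\big)^{1/2},\qquad \gamma=\begin{cases}1,&\tau<p,\\ 1/5,&p\le\tau<2p.\end{cases}$$

We first control one resampling step.

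**Proposition 1 (Finite-particle resampling map).** *Let $\tau>0$. Let $\nu=fu+\rho$ be a probability measure, where $f$ is $L$-Lipschitz, $0<\ell\le f\le L$, and $\rho\ge0$ has mass at most $\delta$. Form $\hat\mu$ as in (3) from $N$ independent draws from $\nu$. For measurable $\phi:\Sigma\to[0,1]$, put $\Delta(\phi)=\hat\mu(\phi)-u(\phi\,\Psi f)$.*

*(a) If $\mathcal E\le a$, then $\mathbb E\Delta(\phi)^2\le A\mathcal E^2$.*

*(b) If $\tau<2p$, $\eta>0$ and $\mathcal E\le a_\eta$, then $\mathbb P(|\Delta(\phi)|>\eta)\le\exp(-a_\eta N^\gamma)$.*

*The constants depend only on $\Sigma,\tau,\ell,L$ and, in (b), on $\eta$.*

*Proof sketch.* The mean weight at $x$ is approximately $f(x)^{-\beta}$ times a factor that cancels on normalization. Deleting a particle changes $O(k)$ weights by a relative amount $O(1/k)$, so the variance is $O(1/N)$ for every $k$. For (b), we bracket each weight between averages over adjacent values of $k$, whose sums have bounded differences. ∎

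**Theorem 1 (Finite $N$).** *Let Assumption 1 hold and let $0<\tau<2p$. Put $f_0=\int\kappa(x,\cdot)\pi(dx)$, and suppose $R=\Omega(f_0)<\infty$. There are $A,a>0$, depending only on $\Sigma,\tau,L,R$, such that for all $N,k\ge1$ with $\mathcal E\le a$ and all $t\le\exp(aN^\gamma)$,*

$$(\mathbb ED_t)^{1/2}\le\frac R{\sqrt8}\,|1-\beta|^t+A\mathcal E,\qquad \mathbb E\Vert\nu_t-u\Vert_{\rm TV}\le\frac R4\,|1-\beta|^t+A\mathcal E. \tag{4}$$

*If $\delta=0$, the first bound also holds with $D_{\rm KL}(\nu_t\Vert u)$ in place of $D_t$. With probability at least $1-\exp(-aN^\gamma)$, no component is empty at any of these times.*

*Proof sketch.* The map $\Psi$ multiplies $\Omega$ by $|1-\beta|$, and averaging against $\kappa$ adds at most $3\delta$. Proposition 1(b) keeps the density bounded below over the horizon. The errors from Proposition 1(a) then sum as a geometric series. ∎

Squaring (4) gives (2). The bounds on $\nu_t$ show that uniformity within components is now a conclusion.

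Under perfect mixing, $R$ is the quantity in (1), and it is finite whenever $\pi$ charges every component. It is also finite if $\kappa$ is continuous, $\delta<1$ and $\pi$ has full support, because $f_0$ is then continuous and positive.

**Corollary 1.** *In Theorem 1, fix $k$, let $\epsilon>0$ be small, and suppose $\delta\le a\epsilon$. Then $\mathbb ED_t\le\epsilon$ is achieved with $N=O(\epsilon^{-\max(1,p/2)})$ particles and $t=O(\log(1/\epsilon))$ iterations. If $\tau=p$, one iteration suffices.*

*Proof.* These choices make each term of (2) at most $\epsilon/4$, and $t$ lies within the horizon. ∎

When $k$ grows, smoothness is unnecessary too. The next theorem allows any rejection rate, reducible kernels, and initial laws with singular mass, such as mass projected onto the boundary.

**Theorem 2 (Any invariant kernel).** *Suppose $uK=u$, $\nu_0\ge\ell u$ for some $\ell>0$, and $0<\tau<p$. Let $f_0$ be the density of the absolutely continuous part of $\nu_0$, and define $f_{t+1}u=((\Psi f_t)u)K$. Let $N\to\infty$ with $k\to\infty$ and $k/N\to0$.*

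*For each $t\ge1$ and bounded measurable $\phi$, we have $\mu_t^N(\phi)\to u(f_t\phi)$ in probability. Moreover,*

$$\lim_{N\to\infty}\mathbb ED_t\le D_{\rm KL}(f_tu\Vert u)\le\frac{\Omega(f_0)^2}{8}(1-\beta)^{2t}. \tag{5}$$

*Once $(1-\beta)^t\le1/2$, the constant $\Omega(f_0)^2/8$ may be replaced by $4/\ell$, even if $f_0$ is unbounded.*

*Proof sketch.* We prove by induction that the empirical measure converges on every partition of unity with $o(N)$ elements. Any Markov kernel preserves this property. It also identifies the weights, because a partition into $O(N/\sqrt k)$ cells is finer than the neighbor radius. ∎

## 6 Sharpness Analysis

In coordinates $(y,z)\in\mathbb R^{p+1}\times\mathbb R$, consider

$$|y|^2=1,\qquad z(z-2)=0,\qquad y_1\le z.$$

These constraints satisfy the conditions of Section 3. They define a unit sphere $\Sigma_1$ and a unit hemisphere $\Sigma_2$, with $\alpha^*=(2/3,1/3)$.

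**Theorem 3 (Lower bounds).** *Let $K$ mix perfectly within components, and let $\pi$ charge both of them.*

*(a) Floor. If $0<\tau<2p$, $\mathcal E\le a$ and $t+1\le\exp(aN^\gamma)$, then*
$$\mathbb ED_t+\mathbb ED_{t+1}\ge a\big((k/N)^{2/p}+1/N\big).$$

*(b) Horizon. If $t\ge2^N$, then $\mathbb ED_t\ge1/4$.*

*(c) Rate and temperature. Drop the inequality, leaving two equal spheres. For any $\tau>0$, fixed $t$ and $k=o(N)$, we have $D_t\to\mathsf d(|1-\beta|^tR)$ in probability. Here $\mathsf d$ is strictly increasing on $[0,\infty)$ and $\mathsf d(z)\sim z^2/8$ as $z\to0$.*

*Proof sketch.* Balls near the rim of the hemisphere are truncated, which raises its mean weight by a relative amount of order $s$. This and multinomial noise give (a). Part (b) follows from component loss, and (c) from Proposition 1(a). ∎

By (c), the rate and the constant $1/8$ are optimal, and for $\tau\ge2p$ an initial imbalance does not decay in the large-particle limit. By (a), a bounded $k$ achieves the best worst-case order of the floor.

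## 7 Conclusion & Future Work

**Summary.** The geometric convergence of MASEM survives with finitely many particles, a single neighbor and local rejuvenation. Without defect, the worst-case residual error has exact order $(k/N)^{2/p}+1/N$.

**Limitations.** The constants in Theorem 1 are not explicit and depend on $L$ and $R$. In particular, we do not treat starts whose imbalance grows with $N$. We do not claim that the term $\delta$ or the exponent $1/5$ is sharp, and Theorem 2 gives no rate in $N$. We assume exact feasibility and the weights (3), so the implementation heuristics of [1] are not covered.

**Future Work.** It remains to find uniform-in-time bounds that vanish as $k\to\infty$ at a fixed rejection rate, and to determine whether boundary-corrected weights lower the floor.

## A Formal Lemmas and Proofs

We use three standard results. In the first two, $G$ is a function of $N$ independent variables.

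- **Efron–Stein [16].** If $G^{(l)}$ does not depend on the $l$-th variable, then $\operatorname{Var}G\le\sum_l\mathbb E(G-G^{(l)})^2$.
- **McDiarmid [16].** If changing one variable changes $G$ by at most $c$, then $\mathbb P(|G-\mathbb EG|>\eta)\le2e^{-2\eta^2/(Nc^2)}$.
- **Differentiation of measures [17, Ch. 2].** For finite Borel measures $u\ll\mu$ on $\mathbb R^d$, the ratio $u(B(x,r))/\mu(B(x,r))$ tends to $(du/d\mu)(x)$ as $r\to0$, for $\mu$-almost every $x$.

### A.1 Proofs of Lemmas 1–3

**Lemma 1.** Near a point of $\Sigma$, complete the active constraints to a coordinate system using linear functions. By LICQ and the inverse function theorem, $\Sigma$ is locally $\psi(O)$. Here $O=[0,\infty)^j\times\mathbb R^{p-j}$, and $\psi$ is bi-Lipschitz with Lipschitz derivative on a ball of $\mathbb R^p$. The faces of $O$ correspond to the set $\partial\Sigma$ where an inequality is active.

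By compactness, there are finitely many charts such that the part of $\Sigma$ in any sufficiently small ball lies well inside one of them. In a chart, $u$ has a positive Lipschitz density proportional to the Jacobian of $\psi$. This gives part 1 for small $r$, and $u\{\operatorname{dist}(\cdot,\partial\Sigma)\le r\}\le Ar$.

For $x=\psi(z)$ we have $|\psi(z+v)-x|=|D\psi(z)v|(1+O(|v|))$. Suppose $r$ is small and $\operatorname{dist}(x,\partial\Sigma)>A_0r$, with $A_0$ large. The preimage of $B(x,r)$ then lies between the ellipsoids $|D\psi(z)v|\le r(1\pm Ar)$, so $u(B(x,r))=\omega r^p(1+O(r))$. Part 2 follows with

$$e(x,r)=r+\mathbf 1\{\operatorname{dist}(x,\partial\Sigma)\le A_0r\}.$$

Larger radii in parts 1 and 2 are absorbed by increasing $A$.

For part 3, take a unit vector $v\in O$. The ray $z+\theta v$, $\theta\ge0$, stays in $O$. Within the chart, $q(\theta)=|\psi(z+\theta v)-x|^p$ satisfies $|q'(\theta)|\le A\theta^{p-1}$, and it crosses $(r^p,r'^p)$ if $r_0$ is small. Hence

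$$\int\theta^{p-1}\mathbf 1\{r^p<q(\theta)<r'^p\}\,d\theta\ge(r'^p-r^p)/A.$$

Integrating over $v$ proves the claim. ∎

**Lemma 2.** Cover $\mathbb R^d$ by $A$ cones with apex $z$ and angular diameter at most $\pi/3$. Suppose one cone contains $k+1$ points with $|x_i-z|<\varepsilon_{i,k}$, and let $x_i$ be the farthest of them from $z$. The other $k$ lie within $|x_i-z|$ of $x_i$, a contradiction. This proves the first claim. Integrating it over $z$ and using Lemma 1 gives $\sum_i\varepsilon_{i,k}^p\le A\sum_iu(B^\circ(x_i,\varepsilon_{i,k}))\le Ak$. ∎

**Lemma 3.** As in [1], let $\Lambda(\theta)=\log\mu(\bar f^\theta)$. Its second derivative is a variance of $\log\bar f$, so it is at most $\Omega(\bar f)^2/4$. Therefore

$$D_{\rm KL}(\bar f\mu\Vert\mu)=\Lambda'(1)-\Lambda(1)=\int_0^1\theta\Lambda''(\theta)\,d\theta\le\Omega(\bar f)^2/8.$$

Next, $D_{\rm KL}(f\mu\Vert\mu)^{1/2}=\Vert\chi(f)\Vert_2$ for $\chi(x)=\operatorname{sign}(x-1)\sqrt{x\log x-x+1}$. This function is smooth on $(0,\infty)$ and bounded on $[0,L]$. Thus $|\chi(x)-\chi(y)|\le A|x-y|$ for $x\in[0,L]$ and $y\in[\ell,L]$. The triangle inequality finishes the proof. ∎

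### A.2 Proof of Proposition 1

Since $\mathcal E\le a$, we may assume that $N$ is large and that $k/N$ and $\delta$ are small. Put

$$V_{i,j}=\omega N\varepsilon_{i,j}^p/k,\qquad W_{i,j}=V_{i,j}^\beta,\qquad F(\phi)=\frac1N\sum_iW_{i,k}\,\phi(X_i).$$

**Step 1: Quantile representation.** Let $U_1\le\dots\le U_{N-1}$ be uniform order statistics on $(0,1)$, and let $Z_j=NU_j/k$. For integers $n\ge1$ we have $\mathbb EU_j^n=\prod_{i=0}^{n-1}\frac{j+i}{N+i}$. Together with $\mathbb EZ_k=1$, the Paley–Zygmund inequality and a binomial Chernoff bound, this gives, for each fixed $q>0$,

$$1/A\le\mathbb EZ_k^q\le\mathbb EZ_{2k}^q\le A,\qquad \mathbb P(U_{2k}>v)\le e^{-Nv/16}\quad(v\ge8k/N). \tag{6}$$

Let $Q_x(v)=\inf\{r:\nu(B(x,r))\ge v\}$. Given $X_1=x$, the radii $(\varepsilon_{1,j})_j$ have the law of $(Q_x(U_j))_j$. The definition of $Q_x$, the bound $\nu\ge\ell u$ and Lemma 1 give

$$\nu(B^\circ(x,Q_x(v)))\le v\le\nu(B(x,Q_x(v))),\qquad Q_x(v)^p\le Av. \tag{7}$$

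So $V_{1,j}\le AZ_j$. In particular, each moment of $W_{1,2k}$ given $X_1=x$ is bounded uniformly in $x$.

Fix $v_0>0$ with $\ell u(B(x,r_0))\ge v_0$ for all $x$. By (7), the open annulus between $Q_x(v)$ and $Q_x(v')$ has $\nu$-mass at most $v'-v$. Part 3 of Lemma 1 yields

$$Q_x(v')^p-Q_x(v)^p\le A(v'-v)\qquad(v\le v'\le v_0). \tag{8}$$

The event $U_{2k}>v_0$ has probability at most $e^{-aN}$, and always $V_{i,j}\le AN$. It therefore contributes at most $AN^{-2}$ to each expectation below. We also use

$$y'^\beta-y^\beta\le\max(1,\beta)\,y'^{\beta-1}(y'-y)\qquad(0\le y\le y',\ y'>0). \tag{9}$$

Let $\tilde f=f/u(f)$, $b=\mathbb EZ_k^\beta$ and $\bar F(\phi)=b\,u(\tilde f^{1-\beta}\phi)$. Then $\bar F(1)\ge1/A$, and

$$\bar F(1)\Delta(\phi)=F(\phi)-\bar F(\phi)-\hat\mu(\phi)\big(F(1)-\bar F(1)\big).$$

Hence

$$|\Delta(\phi)|\le A\min\{1,\ |F(\phi)-\bar F(\phi)|+|F(1)-\bar F(1)|\}. \tag{10}$$

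It suffices to compare $F$ with $\bar F$, and we drop $\phi$ from the notation.

**Step 2: Bias when $\rho=0$.** Now $\nu\le Lu$, so (7) also gives $Q_x(v)^p\ge v/A$. Lemma 1 and the Lipschitz bound on $f$ give $|\nu(B(x,r))-\omega f(x)r^p|\le Ar^pe(x,r)$, for open and closed balls. Taking $r=Q_x(v)$ and using (7) and (9), we obtain

$$\big|(\omega Q_x(v)^p)^\beta-(v/f(x))^\beta\big|\le Av^\beta e(x,Av^{1/p}).$$

The integral of the right side against $fu$ is at most $Av^{\beta+1/p}$. Set $v=U_k$ and multiply by $(N/k)^\beta$. By (6), $|\mathbb EF-\bar F|\le As$.

**Step 3: Variance when $\rho=0$.** Let $\Gamma_i=W_{i,k+1}-W_{i,k}$. On $U_{2k}\le v_0$, (8) and (9) give $\Gamma_1\le AZ_{k+1}^\beta(1-U_k/U_{k+1})$. The ratio $U_k/U_{k+1}$ has law $\mathrm{Beta}(k,1)$ and is independent of $U_{k+1}$. Hence $\mathbb E\Gamma_1^2\le A/k^2$.

Let a superscript $(l)$ denote deletion of particle $l$, keeping the normalizations. Then

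$$\varepsilon_{i,j}\le\varepsilon_{i,j}^{(l)}\le\varepsilon_{i,j+1},\qquad\text{and}\qquad \varepsilon_{i,j}^{(l)}>\varepsilon_{i,j}\ \Rightarrow\ |X_l-X_i|<\varepsilon_{i,j}^{(l)}. \tag{11}$$

Let $I_l$ be the set of $i\ne l$ whose $k$-th radius changes. Lemma 2, applied to the reduced sample, gives $|I_l|\le Ak$. Each $i$ belongs to at most $k$ of the sets $I_l$, since membership implies $|X_l-X_i|<\varepsilon_{i,k+1}$. By Cauchy–Schwarz,

$$N^2\sum_l(F-F^{(l)})^2\le2\sum_lW_{l,k}^2+Ak^2\sum_i\Gamma_i^2.$$

Efron–Stein now gives

$$\operatorname{Var}F\le A/N. \tag{12}$$

**Step 4: The remainder $\rho$.** Independently mark each particle as regular with probability $u(f)$. Draw regular particles from $\tilde fu$ and the others from $\rho/\rho(\Sigma)$. Define $F^\circ$ like $F$, using only regular particles as centers and neighbors. If there are too few neighbors, set the radius to $\operatorname{diam}\Sigma$.

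A regular particle at $x$ then has a radius at least as large as before. Its law is that of $Q_x^\circ(U_k)$, where $Q_x^\circ$ is the quantile function for $fu$, capped at $\operatorname{diam}\Sigma$.

For $v\le v_0$ we have $Q_x^\circ(v)\le r_0$ and $v/A\le Q_x^\circ(v)^p\le Av$. By (7) and its analogue for $Q^\circ_x$, the open annulus between $Q_x(v)$ and $Q_x^\circ(v)$ has $fu$-mass at most $\rho(B(x,Q_x(v)))$. Part 3 of Lemma 1 and (9) give

$$0\le Q_x^\circ(v)^\tau-Q_x(v)^\tau\le Av^{\beta-1}\rho(B(x,Av^{1/p})).$$

By Fubini's theorem, the $u$-integral of the right side is at most $A\delta v^\beta$. Irregular centers contribute at most $A\delta$ in expectation, by Step 1. Thus $\mathbb E|F-F^\circ|\le A(\delta+1/N)$.

The measure $\tilde fu$ is also $fu$ plus a remainder of mass at most $\delta$. Construct its statistic $\tilde F$ with the same marks and regular particles. The same bound applies, so $\mathbb E|F-\tilde F|\le A(\delta+1/N)$. Steps 2 and 3 apply to $\tilde F$, with $2L$ in place of $L$. Therefore

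$$\mathbb E\min\{1,|F-\bar F|\}^2\le A\mathcal E^2,\qquad |\mathbb EF-\bar F|\le A\mathcal E. \tag{13}$$

With (10), this proves (a).

**Step 5: Tails.** Fix $\theta\in(0,1/2)$ and $H>0$, and let $J=\lfloor\theta k\rfloor+1$. Define $F^-,F^H,F^+$ by replacing $W_{i,k}$ in $F$ with, respectively,

$$\frac1J\sum_{j=k-J+1}^k(W_{i,j}\wedge H),\qquad W_{i,k}\wedge H,\qquad \frac1J\sum_{j=k}^{k+J-1}(W_{i,j}\wedge H).$$

Then $F^-\le F^H\le F^+$. By (11) and telescoping, deleting one particle changes each of the two averages by at most $H/J$. By Lemma 2 with $2k$ neighbors, at most $Ak$ indices are affected. Replacing one particle thus changes $F^\pm$ by at most $AH/(\theta N)$. McDiarmid's inequality gives

$$\mathbb P(|F^\pm-\mathbb EF^\pm|>\eta)\le2\exp(-a\eta^2\theta^2N/H^2). \tag{14}$$

By (8), $\mathbb E(V_{1,k+J-1}-V_{1,k-J+1})\le A(\theta+1/N)$. These variables have bounded moments of every order, and $y\mapsto y^\beta$ is uniformly continuous on bounded sets. So for small $\theta=\theta(\eta)$ and large $N$, we have $\mathbb E(F^+-F^-)\le\eta$, uniformly in $k$ and $H$. Outside the events in (14), it follows that $|F^H-\mathbb EF^H|\le2\eta$.

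If $\beta<1$, Lemma 2 gives the deterministic bound

$$0\le F-F^H\le H^{1-1/\beta}\frac1N\sum_iV_{i,k}\le AH^{1-1/\beta}.$$

This is at most $\eta$ for a constant $H=H(\eta)$.

If $1\le\beta<2$, take $H=N^{2/5}$. Then $H^{1/\beta}\ge N^{1/5}$, so (6) and $V_{1,k}\le AZ_k$ give $\mathbb P(F\ne F^H)\le Ne^{-aN^{1/5}}$. Since $F\le AN^\beta$, also $\mathbb E(F-F^H)\le\eta$ for large $N$.

In both cases, (13) and (14) show that $|F-\bar F|\le4\eta$ outside probability $\exp(-a_\eta N^\gamma)$, provided $\mathcal E\le a_\eta$. Apply (10) and rescale $\eta$. ∎

### A.3 Proof of Theorem 1

Put $\lambda=|1-\beta|<1$ and $f_{t+1}(y)=\hat\mu_t(\kappa(\cdot,y))$. Every $f_t$ is $L$-Lipschitz and at most $L$, and $\nu_t-f_tu$ is a nonnegative measure of mass at most $\delta$.

Define $Tf(y)=u(\kappa(\cdot,y)\Psi f)$. Its values lie between $(1-\delta)\inf\Psi f$ and $(1+\delta)\sup\Psi f$. For $\delta\le1/2$, this gives

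$$\Omega(Tf)\le\lambda\,\Omega(f)+3\delta. \tag{15}$$

**Step 1: Confinement.** Let $G_t$ be the event that $\Omega(f_j)\le R+1$ for all $j\le t$. It is determined before generation $t$ is drawn. Put $\ell=e^{-R-1}/2$. On $G_t$ we have $f_t\ge\ell$, $\Psi f_t\ge2\ell$ and $Tf_t\ge\ell$. In particular, Proposition 1 applies conditionally to generation $t$.

Let $\eta=(1-\lambda)/6$, and assume $\delta\le\eta$. The function

$$f_{t+1}(y)-Tf_t(y)=L\,\Delta(\kappa(\cdot,y)/L)$$

is $2L$-Lipschitz in $y$. Apply Proposition 1(b) on a fixed finite $\eta\ell/(4L)$-net of $\Sigma$. On $G_t$, outside conditional probability $e^{-aN^\gamma}$, we get $\Vert f_{t+1}-Tf_t\Vert_\infty\le\eta\ell$. In that case,

$$\Omega(f_{t+1})\le\lambda(R+1)+3\delta+3\eta\le R+1.$$

Hence $\mathbb P(G_t^c)\le te^{-aN^\gamma}$. After decreasing $a$, we have $\mathbb P(G_t^c)\le\exp(-aN^\gamma)\le A/N$ throughout the stated horizon.

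On $G_t$, component $c$ is empty with conditional probability at most $e^{-N\ell\alpha_c^*}$. A union bound proves the claim about empty components, after decreasing $a$ again.

**Step 2: Contraction.** Set $\bar f_0=f_0$ and, on $G_t$, set $\bar f_{t+1}=Tf_t$. Let $\zeta_t=\Vert f_t-\bar f_t\Vert_{L^2(u)}\mathbf 1_{G_t}$. Proposition 1(a) and Fubini's theorem give $\mathbb E\zeta_t^2\le A\mathcal E^2$.

On $G_t$, both $f_t$ and $\bar f_t$ take values in $[\ell,L]$. On such functions, $\Psi$ is Lipschitz in $L^2(u)$. Since $\kappa\le L$, the map $T$ is therefore Lipschitz from $L^2(u)$ to the supremum norm, and its values are bounded below. Thus, on $G_t$,

$$\Omega(\bar f_{t+1})\le\Omega(T\bar f_t)+A\zeta_t\le\lambda\,\Omega(\bar f_t)+3\delta+A\zeta_t.$$

Iterating and applying Minkowski's inequality gives

$$\big(\mathbb E[\Omega(\bar f_t)^2\mathbf 1_{G_t}]\big)^{1/2}\le\lambda^tR+A\mathcal E. \tag{16}$$

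**Step 3: Divergences.** On $G_t$, let $\bar\nu_t=\bar f_tu/u(\bar f_t)$. Since $1-\delta\le u(\bar f_t)\le1$, we have $\Vert\nu_t-\bar\nu_t\Vert_{\rm TV}\le\zeta_t+2\delta$. Each $\alpha_{t,c}$ has conditional mean $\nu_t(\Sigma_c)$ and conditional variance at most $1/N$. Hence

$$\mathbb E\big[(\alpha_{t,c}-\bar\nu_t(\Sigma_c))^2\mathbf 1_{G_t}\big]\le A\mathcal E^2.$$

Apply Lemma 3 on $\{1,\dots,C\}$ with reference measure $\alpha^*$. Averaging over components does not increase $\Omega$, so on $G_t$,

$$D_t^{1/2}\le\Omega(\bar f_t)/\sqrt8+A\sum_c|\alpha_{t,c}-\bar\nu_t(\Sigma_c)|.$$

Lemma 3 and Pinsker's inequality also give $\Vert\bar\nu_t-u\Vert_{\rm TV}\le\Omega(\bar f_t)/4$. If $\delta=0$, Lemma 3 on $\Sigma$ gives $D_{\rm KL}(\nu_t\Vert u)^{1/2}\le\Omega(\bar f_t)/\sqrt8+A\zeta_t$.

Combine these bounds with (16). The event $G_t^c$ adds at most $A/N$ to each expected divergence, because $D_t\le-\log\min_c\alpha_c^*$ and, for $\delta=0$, $D_{\rm KL}(\nu_t\Vert u)\le\log L$. ∎

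### A.4 Proof of Theorem 2

Call a deterministic sequence of families $(\phi_{N,j})_{j\le n_N}$ *admissible* if $n_N=o(N)$, the functions are measurable and nonnegative, and $\sum_j\phi_{N,j}$ is uniformly bounded. Say that random measures $\mu^N$ converge *finely* to $\mu$ if, for every admissible sequence,

$$\sum_j|\mu^N(\phi_{N,j})-\mu(\phi_{N,j})|\to0\quad\text{in probability}.$$

Let $\mu_0=\nu_0$ and $\mu_t=f_tu$ for $t\ge1$. We show by induction that $\mu_t^N\to\mu_t$ finely. Note that $\mu_t\ge\ell u$ for all $t$. Indeed, $u(f_t^{1-\beta})\le1$ gives $\Psi f_t\ge\ell^{1-\beta}\ge\ell$, and $K$ preserves this bound.

**Step 1: Moving and sampling.** If $(\phi_{N,j})$ is admissible, so is $(K\phi_{N,j})$. Thus applying $K$ preserves fine convergence. So does drawing $N$ conditionally independent points from a measure $\nu^N$, since the additional conditional expected error is at most

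$$\sum_j\sqrt{\nu^N(\phi_{N,j}^2)/N}\le A\sqrt{n_N/N}\to0.$$

This also proves the case $t=0$. Only reweighting remains.

**Step 2: Ball counts.** Suppose the empirical measures $\mu^N$ converge finely to $\mu=\mu_t$. Let $\xi=du/d\mu\le1/\ell$. Fix $v>0$, and put

$$r=(vk/(\omega N))^{1/p},\qquad \varrho=(\sqrt k/N)^{1/p}=o(r).$$

By Lemma 1, we can partition $\Sigma$ into $O(N/\sqrt k)$ cells $I$ of diameter at most $\varrho$. Their errors $d_I=|\mu^N(I)-\mu(I)|$ satisfy $\sum_Id_I\to0$ in probability. Let $d(x)$ be the sum of $d_I$ over cells meeting $B(x,r)$. Then

$$\mu(B(x,r-\varrho))-d(x)\le\mu^N(B(x,r))\le\mu(B(x,r+\varrho))+d(x). \tag{17}$$

Fix $\eta\in(0,1)$, and call $x$ bad if $d(x)>\eta\,\mu(B(x,r-\varrho))$. Choose a maximal $r/2$-separated set of bad points $z_j$. For large $N$, the balls $B(z_j,r-\varrho)$ cover every cell containing a bad point. By Euclidean packing, each cell meets at most $A$ of the balls $B(z_j,r)$. The cells containing bad points therefore have total $\mu$-mass at most

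$$\eta^{-1}\sum_jd(z_j)\le A\eta^{-1}\sum_Id_I.$$

Their $\mu^N$-mass exceeds this by at most $\sum_Id_I$, so it tends to zero in probability.

Differentiation of measures gives $\omega r^p/\mu(B(x,r\pm\varrho))\to\xi(x)$ for $\mu$-almost every $x$. To justify replacing $u(B(x,r))$ by $\omega r^p$, note that their ratio tends to one outside a $u$-null set, by Lemma 1. On that null set $\xi=0$ holds $\mu$-almost everywhere, and the ratio stays bounded above and below.

The deterministic set where either of $\omega r^p/\mu(B(x,r\pm\varrho))$ differs from $\xi(x)$ by more than $\eta$ thus has vanishing $\mu$-mass. By fine convergence, it has vanishing $\mu^N$-mass too. Put

$$Y_i(v)=\omega r^p/\mu^N(B(X_i,r)).$$

Outside the two exceptional sets, (17) places $Y_i(v)$ between $(\xi(X_i)-\eta)/(1+\eta)$ and $(\xi(X_i)+\eta)/(1-\eta)$. Since $\eta$ was arbitrary and $\xi$ is bounded, for every $\eta>0$ the fraction of particles with $|Y_i(v)-\xi(X_i)|>\eta$ tends to zero in probability.

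**Step 3: Weights.** We have $V_{i,k}\le v$ exactly when $B(X_i,r)$ contains more than $k$ particles, that is, when $Y_i(v)<v$. Apply Step 2 to the finitely many multiples $v$ of $\eta$ in $(0,1/\ell+2\eta]$. All but a vanishing fraction of particles then satisfy $|V_{i,k}-\xi(X_i)|\le2\eta$.

Lemma 2 gives $N^{-1}\sum_iV_{i,k}\le A$. By Hölder's inequality, a fraction $\theta$ of the particles contributes at most $A\theta^{1-\beta}$ to $N^{-1}\sum_iW_{i,k}$. Hence

$$\frac1N\sum_i|W_{i,k}-\xi(X_i)^\beta|\to0\quad\text{in probability}.$$

Multiplying by $\xi^\beta$ preserves admissibility. So $N^{-1}\sum_iW_{i,k}\delta_{X_i}$ converges finely to $\xi^\beta\mu_t=f_t^{1-\beta}u$. Normalizing and applying Step 1 completes the induction.

**Step 4: The KL bounds.** The divergence $D_t$ is a bounded continuous function of $\alpha_t$. Data processing therefore gives the first inequality in (5).

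Let $K^*f$ be the density of $(fu)K$. Since $uK=u$, we have $K^*f(Y)=\mathbb E[f(X)\mid Y]$ for $(X,Y)\sim u(dx)K(x,dy)$. Thus $K^*$ does not increase $\Omega$, taken with essential bounds. With $\lambda=1-\beta$, we get $\Omega(f_t)\le\lambda^t\Omega(f_0)$, and Lemma 3 proves (5).

For the last claim, set $y_0=f_0/\ell$ and $y_{t+1}=K^*(y_t^\lambda)$. Then $y_t\ge1$, and $f_t=y_t/u(y_t)$ for $t\ge1$. Jensen's inequality gives $u(y_t^{1/\lambda^t})\le u(y_0)\le1/\ell$ by induction. If $\lambda^t\le1/2$, concavity gives $0\le y_t-1\le2\lambda^ty_t^{1/(2\lambda^t)}$. Bounding KL by the $\chi^2$ divergence,

$$D_{\rm KL}(f_tu\Vert u)\le\frac{\operatorname{Var}_u(y_t)}{u(y_t)^2}\le u\big((y_t-1)^2\big)\le\frac{4\lambda^{2t}}{\ell}.\qquad∎$$

### A.5 Proof of Theorem 3

Under perfect mixing, $\nu_t$ has a constant density $f_{t,c}$ on $\Sigma_c$. Put $z_t=\log(f_{t,2}/f_{t,1})$.

**(a)** Work conditionally on the past, on the event $G_t$ of A.3. For small $r$, balls centered on the sphere have measure $\omega r^p(1+O(r^2))$. Balls centered on the hemisphere have no larger measure. If the center is within $r/A$ of the rim, the measure is at most $\frac34\omega r^p$, by comparison with a half-cap of radius $(1+1/A)r$. Such centers form a set of measure at least $ar$.

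Let $M_c(v)$ be the average over $x\in\Sigma_c$ of $(\omega f_{t,c}Q_x(v)^p/v)^\beta$. Since $Q_x(v)$ is comparable to $v^{1/p}$, the preceding estimates and (7) give

$$M_1(v)\le1+Av^{2/p},\qquad M_2(v)\ge1+av^{1/p}-Av^{2/p}.$$

These hold for small $v$, and hence for all $v\in(0,1)$ after increasing $A$.

The conditional mean of $F(\mathbf 1_{\Sigma_c})$ is $\alpha_c^*f_{t,c}^{1-\beta}\,\mathbb E[Z_k^\beta M_c(U_k)]$. By (6), the last factor is at most $b(1+As^2)$ for $c=1$ and at least $b(1+as-As^2)$ for $c=2$. Both means are bounded below. By (12), both statistics are within $A/\sqrt N$ of their means with conditional probability at least $3/4$. Since $f_{t+1,c}$ is proportional to $F(\mathbf 1_{\Sigma_c})/\alpha_c^*$, on this event

$$z_{t+1}\ge(1-\beta)z_t+as-A/\sqrt N.$$

So with probability at least $1/2$, the event $G_{t+1}$ holds and $|z_t|+|z_{t+1}|\ge as-A/\sqrt N$.

Let $\theta_j=\nu_j(\Sigma_2)$. On $G_j$ we have $|\theta_j-1/3|\ge a|z_j|$ and $\theta_j(1-\theta_j)\ge a$. Pinsker's inequality and the binomial variance give

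$$\mathbb ED_j\ge2\,\mathbb E(\theta_j-1/3)^2+2\,\mathbb E[\theta_j(1-\theta_j)]/N.$$

Summing over $j=t,t+1$ gives the lower bound $a(as-A/\sqrt N)_+^2+a/N$. This is at least a constant times $s^2+1/N$.

**(b)** At each iteration, one component has $\nu_t$-mass at least $1/2$. All particles land in it with conditional probability at least $2^{-N}$, and then they never leave. For $t\ge2^N$, it follows that $\mathbb ED_t\ge(1-e^{-1})\log(3/2)>1/4$.

**(c)** Proposition 1(a) holds for every $\tau>0$. By induction, $z_t\to(1-\beta)^tz_0$ in probability, since at each step the convergence already proved bounds the density below with probability tending to one. Here $|z_0|=R$. Hence $D_t\to\mathsf d(|1-\beta|^tR)$, where

$$\mathsf d(z)=D_{\rm KL}\big(\mathrm{Ber}(1/(1+e^{-z}))\,\Vert\,\mathrm{Ber}(1/2)\big).$$

Finally, $\mathsf d(0)=0$ and $\mathsf d'(z)=ze^z/(1+e^z)^2$, which gives the stated properties. ∎
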